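# Finite-sample validity of chi-square critical values for one-sample center-outward rank tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetrized one-sample statistics based on center-outward signs and ranks are known to have a $\chi^2_d$ limit under the null hypothesis. It is shown that in every dimension $d\ge5$ this limit is also a finite-sample bound. After standardization by the exact variance matrix, the tail of the statistic lies below the $\chi^2_d$ tail from $d+C_0$ onward, where $C_0$ is an absolute constant. This holds for every sample size, symmetric grid and score function. The exact orders of the absolute and relative errors are obtained, uniformly in the dimension. For $d\le4$ both the inequality and the rate fail.

**Keywords:** center-outward ranks and signs, one-sample location test, conservative test, Rademacher quadratic form

## 1 Introduction

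Rank tests of location are usually carried out with asymptotic critical values, so it matters whether these values keep the nominal level. For multivariate data, distribution-free rank tests can be built on the center-outward (c-o) ranks and signs of Chernozhukov et al. (2017) and Hallin et al. (2021). Hlubinka and Hudecová (2025) test for a center of symmetry by transporting the observations, together with their reflections, to a symmetric grid. Their Proposition 5 gives a $\chi^2_d$ limit for the resulting sign and Wilcoxon statistics, for fixed $d$ and grids converging to the spherical uniform law. In their simulations the size tends to fall below the nominal level, which a limit theorem cannot explain.

Huang and Sen (2023) showed that such statistics are exactly distribution-free. Their null law is that of a quadratic form $Q$ in independent random signs, and two kinds of results are known for these forms. The first goes back to Eaton and Efron (1970) and led to the inequality
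$$\mathrm P(Q\ge t)\le \tfrac{2e^3}{9}\,\mathrm P(\chi^2_d\ge t)$$
of Pinelis (1994). It holds for all $n$, but loses a factor of about $4.46$. The second concerns the rate of convergence. Bentkus and Götze (1997) obtained the order $1/n$ for $d\ge9$. For identically distributed summands, Götze and Zaitsev (2014) reached $d\ge5$, and Fang, Liu and Shao (2023) bounded the relative error in a moderate deviation zone. These error bounds do not give the sign of the error.

We prove that the factor $4.46$ can be removed. For an absolute constant $C_0$,
$$\mathrm P(Q\ge t)<\mathrm P(\chi^2_d\ge t)\qquad\text{for all } n,\ \text{all } d\ge5,\ \text{all } t\ge d+C_0 .$$
The grid need not converge, and the dimension may grow with $n$. We also find the exact order of the gap between the two sides, and show that the restriction $d\ge5$ is necessary.

Section 2 defines the statistic and lists the results used. Sections 3.1–3.3 approximate its null distribution. The main result is Proposition 6 in Section 3.4, and Section 3.5 treats $d\le4$.

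## 2 Preliminaries

Let $X_1,\dots,X_n$ be a random sample from an absolutely continuous law on $\mathbb R^d$. The hypothesis $H_0$ states that $X_1$ and $-X_1$ have the same law. Let $\{\pm g_1,\dots,\pm g_n\}$ be a grid of $2n$ distinct points in the open unit ball. Let $\mathbf F^{(n)}_{\pm,a}$ be the bijection from $\{\pm X_1,\dots,\pm X_n\}$ to the grid with the smallest sum of squared distances. The spherical uniform law $U_d$ has a uniform direction and an independent radius uniform on $[0,1]$.

For any $J:[0,1)\to\mathbb R$ put $\mathbf J(g)=J(|g|)g/|g|$ and
$$T=\frac1{\sqrt n}\sum_{i=1}^n\mathbf J\bigl(\mathbf F^{(n)}_{\pm,a}(X_i)\bigr),\qquad V=\frac1n\sum_{j=1}^n\mathbf J(g_j)\mathbf J(g_j)^\top,\qquad Q=T^\top V^{-1}T .$$
The nonrandom matrix $V$ is assumed invertible. The sign and Wilcoxon statistics correspond to $J(r)=1$ and $J(r)=r$. Define
$$v_j=(nV)^{-1/2}\mathbf J(g_j),\qquad p_j=|v_j|^2,\qquad \delta=\frac1d\sum_jp_j^2 .$$
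Then $\sum_jv_jv_j^\top=I$, $p_j\le1$, $\sum_jp_j=d$ and $d/n\le\delta\le\max_jp_j$. Thus $\delta$ has the order $d/n$ if $J$ is bounded and the eigenvalues of $dV$ stay away from zero. Vectors $v_j=0$ are discarded.

The following representation is contained in Huang and Sen (2023, Proposition 2.2). We include a short proof.

**Proposition 1.** *Under $H_0$, $Q$ has the law of $|S|^2$, where $S=\sum_j\varepsilon_jv_j$ and the $\varepsilon_j$ are independent and uniform on $\{-1,1\}$.*

*Proof.* The optimal bijection maximizes the sum of inner products. If a bijection sends $a_{ij}$ of the points $\pm X_i$ to $\pm g_j$, this sum is at most $\sum a_{ij}|\langle X_i,g_j\rangle|$, and $(a_{ij}/2)$ is doubly stochastic. Almost surely no inner product vanishes and a unique permutation $\sigma$ maximizes $\sum_i|\langle X_i,g_{\sigma(i)}\rangle|$. By Birkhoff's theorem,
$$\mathbf F^{(n)}_{\pm,a}(X_i)=\operatorname{sign}\langle X_i,g_{\sigma(i)}\rangle\,g_{\sigma(i)} .$$
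Replacing $X_i$ by $-X_i$ preserves $\sigma$ and the law of the sample, and changes only the $i$th sign. So the signs are independent and uniform given $\sigma$. ∎

From now on $Q=|S|^2$. We write $G_d$ for the $\chi^2_d$ distribution function, $\bar G_d=1-G_d$, and $\Phi$ for the standard normal distribution function. The vector $Z\sim\mathsf N_d(0,I)$ is independent of the signs. The letters $c,C$ denote positive absolute constants whose values may change.

Six known results are used.

**(F1)** (Pinelis, 1994.) If $\sum v_jv_j^\top=I_d$, then $\mathrm P(|\sum\varepsilon_jv_j|^2\ge t)\le(2e^3/9)\bar G_d(t)$.

**(F2)** (Götze and Tikhomirov, 2002.) Let $A$ be symmetric with zero diagonal and $\sigma^2=\operatorname{var}(\varepsilon^\top A\varepsilon)>0$. Then $\sup_z|\mathrm P(\varepsilon^\top A\varepsilon\le\sigma z)-\Phi(z)|\le C\|A\|_{op}/\sigma$.

**(F3)** (Wu, 2000.) Let $H$ be a function of independent Poisson variables with means $\lambda_j$. Let $D_jH$ be its increment when the $j$th variable is raised by one. If $|D_jH|\le\sigma$ and $\sum\lambda_j(D_jH)^2\le\sigma^2$ everywhere, then $\mathrm P(|H-\mathsf EH|\ge u)\le Ce^{-cu/\sigma}$.

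**(F4)** For a lattice $\Lambda\subset\mathbb R^5\times\mathbb R^5$, let $\operatorname{ht}(\Lambda)$ be the maximum of $1$ and the reciprocal covolumes of its sublattices of all ranks. The standard count of lattice points in balls (Schmidt, 1968) gives $\sum_{z\in\Lambda}e^{-c|z|}\le C\operatorname{ht}(\Lambda)$, with $C$ depending on $c$. Let $SL_2(\mathbb R)$ act on $\mathbb R^5\times\mathbb R^5$ by scalar blocks, and let $K_\theta$ be the rotations. The Götze–Margulis inequality (Götze and Zaitsev, 2014; Buterus et al., 2022) states that for $5\beta>2$ and $g\in SL_2(\mathbb R)$,
$$\int_0^{2\pi}\operatorname{ht}(gK_\theta\Lambda)^\beta\,d\theta\le C_\beta\|g\|^{5\beta-2}\operatorname{ht}(\Lambda)^\beta .$$

**(F5)** (Carbery and Wright, 2001.) A nonnegative polynomial $P$ of degree four satisfies $\mathrm P(P(Z)\le\eta\,\mathsf EP(Z))\le C\eta^{1/4}$ for all $\eta>0$.

**(F6)** (Selberg; see Vaaler, 1985.) For a bounded interval $I$ and $L>0$ there are continuous integrable functions $k_-\le1_I\le k_+$ with $\int|k_\pm-1_I|\le C/L$ and with Fourier transforms supported in $[-L,L]$.

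## 3 Null distribution of the symmetrized statistic

In Sections 3.1–3.4 we assume $d\ge5$.

### 3.1 Characteristic function

For a small absolute constant $c_1>0$ let
$$\omega(s)=(1+|s|)^{-9/4}\exp\{-c_1\min(ds^2,\sqrt d)\}.$$
Since $d/4-9/8\ge d/40$, we have
$$(1+s^2)^{-d/4}\le C\omega(s),\qquad \int_{\mathbb R}|s|^q\omega(s)\,ds\le Cd^{-(q+1)/2}\quad(-\tfrac12\le q\le1).\tag{1}$$

The next proof follows Götze and Zaitsev (2014) in passing from a symmetrized characteristic function to a lattice sum. Here the bound has to be uniform in the dimension, in the unequal summands, and under exponential tilting.

**Proposition 2.** *There are absolute constants $\delta_0,c_0,c_1>0$ such that, if $\delta\le\delta_0$, some even function $M$ has the following properties. For all complex $z_j$, all real $s$, and every index set $L$ omitting at most one index,*
$$\Bigl|\mathsf E\exp\Bigl\{\sum_Lz_j\varepsilon_j+is\Bigl|\sum_L\varepsilon_jv_j\Bigr|^2\Bigr\}\Bigr|\le M(s)\exp\Bigl\{\frac12\sum_L(\operatorname{Re}z_j)^2\Bigr\}.\tag{2}$$
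*Moreover,*
$$\sup_{1/2\le\lambda\le1}M(\lambda s)\le C\omega(s)\quad(|s|\le\delta^{-1/2}),\qquad\int_{\delta^{-1/2}}^{c_0/\delta}M(s)\frac{ds}s\le\frac{C\delta}{\sqrt d}.\tag{3}$$

*Proof.* **Step 1: splitting.** The indices with $p_j>100\delta$ satisfy $\sum p_j\le d/100$. Divide the other indices into sets $A_1,A_2$ and put $\Sigma_k=\sum_{A_k}v_jv_j^\top$. A uniformly random division has $\mathsf E\|\Sigma_1-\Sigma_2\|_{HS}^2\le d\delta$. We can therefore fix a division for which both $\Sigma_k-I/2$ have nuclear norm at most $\frac12(d/100+d\sqrt\delta)\le d/100$.

Then $\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}-I/4$ has nuclear norm at most $3d/200$. Every orthogonal projection $P$ of rank at least $d-4\ge d/5$ thus satisfies
$$\operatorname{tr}\bigl(P\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}\bigr)\ge d/30.\tag{4}$$

**Step 2: symmetrization.** We have $|\cosh(b+i\theta)|^2=\cosh^2b-\sin^2\theta$, $\cosh^2b\le e^{b^2}$ and $\sup_be^{-b^2}\sinh^2b<1$. By linearity in $\sin^2\theta$, there is an absolute $a\in(0,1)$ with
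$$|\mathsf Ee^{b\varepsilon-b^2/2+i\theta\varepsilon}|\le e^{-a(1-\cos2\theta)}\qquad(b,\theta\in\mathbb R).\tag{5}$$

Call the difference of two independent Poisson$(\lambda/2)$ variables *symmetric Poisson of intensity $\lambda$*. Its characteristic function is $e^{-\lambda(1-\cos\theta)}$. Take independent such variables $\pi_j$ of intensity $a$, put $Y_k=\sum_{A_k}\pi_jv_j$, and let
$$R(s)=\mathsf Ee^{is\langle Y_1,Y_2\rangle}=\mathsf E\exp\Bigl\{-a\sum_{A_2}(1-\cos s\langle v_j,Y_1\rangle)\Bigr\}.\tag{6}$$
The same formula holds with the roles of 1 and 2 exchanged.

Put $b_j=\operatorname{Re}z_j$, $w_j=e^{b_j\varepsilon_j-b_j^2/2}$, $W_k=\prod_{A_k}w_j$ and $S_k=\sum_{A_k}\varepsilon_jv_j$. Note that $\mathsf Ew_j\le1$. Suppose first that no index is omitted, and condition on the signs outside $A_1\cup A_2$. It suffices to bound
$$\mathsf E\bigl[W_1W_2U_1U_2e^{2is\langle S_1,S_2\rangle}\bigr],$$
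where $|U_k|=1$ and $U_k$ depends only on the signs in $A_k$. Let primes denote an independent copy. By Cauchy–Schwarz and two applications of (5), the squared modulus of this expectation is at most
$$\begin{aligned}\mathsf E\Bigl[W_1W_1'\bigl|\mathsf E_{A_2}W_2e^{2is\langle S_1-S_1',S_2\rangle}\bigr|\Bigr]&\le\mathsf E\bigl[W_1W_1'e^{4is\langle S_1-S_1',Y_2\rangle}\bigr]\\&=\mathsf E\bigl|\mathsf E_{A_1}W_1e^{4is\langle S_1,Y_2\rangle}\bigr|^2\le R(8s).\end{aligned}$$
By (6), omitting an index multiplies $R$ by at most $e^{2a}$. So (2) holds with $M(s)=e^aR(8s)^{1/2}$.

**Step 3: decay in the dimension.** We show that
$$R(s)\le C\exp\{-c\min(ds^2,\sqrt d)\},\qquad0<s\le1/(100\delta).\tag{7}$$
Lower the intensities in $Y_2$ to $\lambda=a\min\{1,1/(s^2\delta)\}\ge a\delta$, and call the new vector $Y$. By (6),
$$R(s)\le\mathsf Ee^{-aF(Y)},\qquad F(y)=\sum_{A_1}(1-\cos s\langle v_i,y\rangle).$$
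For $i\in A_1$ put $q_i=\sum_{A_2}(1-\cos s\langle v_i,v_j\rangle)$. Since $s|\langle v_i,v_j\rangle|\le1$, we have $q_i\ge cs^2v_i^\top\Sigma_2v_i$. Also $\lambda q_i\le\lambda s^2p_i\le100$. Hence (4) gives
$$\mu:=\mathsf EF(Y)=\sum_{A_1}(1-e^{-\lambda q_i})\ge c\lambda s^2d .$$

The function $\sqrt{2F}$ is the Euclidean norm of $(e^{is\langle v_i,y\rangle}-1)_{i\in A_1}$, so it is $s$-Lipschitz. Thus $|\nabla F|^2\le2s^2F$. Together with $\|\nabla^2F\|_{op}\le s^2$, this gives
$$\sum_{A_2}\bigl(F(y\pm v_j)-F(y)\bigr)^2\le4s^2F(y)+s^4d\delta\le Cs^2(F(y)+\mu).$$
It follows that $H=\sqrt{F(Y)+\mu}$ satisfies (F3) with $\sigma=Cs\sqrt\lambda\le C\sqrt{\mu/d}$.

As $\mathsf EH^2=2\mu$, we get $\mathsf EH\ge1.4\sqrt\mu$ for large $d$. Hence $\mathrm P(F(Y)\le\mu/2)\le Ce^{-c\sqrt d}$, a bound which is trivial for bounded $d$. Since $\mu\ge cd\min(s^2,1)$, (7) follows.

**Step 4: reduction to five dimensions.** Let $x_j$ be finitely many vectors with $0<|x_j|\le h$. Put $k_j=\lfloor h/|x_j|\rfloor$, and let $\xi$ equal $k_jx_j$ with probability proportional to $|x_j|^2$. Then $h/2\le|\xi|\le h$. Take five independent copies of $\xi$, and let $\mathsf E'$ be the expectation conditional on an event of probability at least $c$. Since $1-\cos ku\le k^2(1-\cos u)$,
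$$\sum_j(1-\cos\langle x_j,y\rangle)\ge c\,\frac{\sum|x_j|^2}{h^2}\,\mathsf E'\sum_{l=1}^5(1-\cos\langle\xi_l,y\rangle).\tag{8}$$

The event is chosen by the following observation. Suppose a random vector of length at most $h$ has mean squared distance at least $ch^2$ from every subspace of dimension at most four. Then, with probability at least $c'$, the Gram matrix of five independent copies has all eigenvalues in $[c'h^2,5h^2]$. Indeed, its determinant is the product of the squared distances of each vector from the span of the preceding ones.

Apply (8) to $v_j$, $j\in A_2$, with $h^2=100\delta$. By (4), the observation applies to $\Sigma_1^{1/2}\xi$. We may therefore require the matrix $B=(\xi_1,\dots,\xi_5)$ to satisfy $c\delta I\preceq B^\top\Sigma_1B\preceq C\delta I$. By (6) and Hölder's inequality, $R(s)$ is at most a weighted geometric mean, over such $B$, of
$$\mathsf Ee^{is\langle B\eta,Y_1\rangle}=\mathsf E\exp\Bigl\{-a\sum_{A_1}(1-\cos s\langle B^\top v_i,\eta\rangle)\Bigr\}.$$
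Here $\eta\in\mathbb Z^5$ has independent symmetric Poisson coordinates of intensity $c/\delta$.

Now apply (8), the observation and Hölder's inequality to the nonzero vectors $B^\top v_i\in\mathbb R^5$, with $h=C\delta$. Put $r=\delta^{-1/2}$. We find that $R(s)$ is at most a weighted geometric mean of numbers $\Theta_A(\delta s)$, where
$$\Theta_A(u)=\mathsf E\exp\{-cr^2\operatorname{dist}(uA\eta,\mathbb Z^5)^2\},\qquad\|A\|+\|A^{-1}\|\le C.$$
The $5\times5$ matrices $A$ and the weights do not depend on $s$.

Shifting the contour in the inversion formula by $\pm i/r$ gives $\mathrm P(\eta=k)\le Cr^{-5}e^{-|k|/r}$. Let $D_\lambda(z,z')=(\lambda z,z'/\lambda)$, $N_u(z,z')=(z+uz',z')$ and $\Lambda=\mathbb Z^5\times A\mathbb Z^5$. By (F4),
$$\Theta_A(u)\le Cr^{-5}\sum_{k,l\in\mathbb Z^5}e^{-cr|l+uAk|-c|Ak|/r}\le Cr^{-5}\operatorname{ht}(D_rN_u\Lambda).\tag{9}$$

**Step 5: integration.** Let $0<U\le1$ and $U\le u\le2U$. Every nonzero vector $((l+uAk)/U,\,UAk)$ of $D_{1/U}N_u\Lambda$ has length at least $c$. This is clear for $l=0$. For $l\ne0$, either $u|Ak|\ge1/2$ or $|l+uAk|\ge1/2$. By Minkowski's theorem,
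$$\operatorname{ht}(D_{1/U}N_u\Lambda)\le C.\tag{10}$$
Also $\operatorname{ht}(D_\lambda\Lambda')\le\max(\lambda,1/\lambda)^5\operatorname{ht}(\Lambda')$ for any lattice $\Lambda'$. Taking $U=u=\delta s$ and writing $D_r=D_{ru}D_{1/u}$ in (9), we obtain
$$R(s)\le Cs^{-5},\qquad1\le s\le8r.\tag{11}$$

For $0\le z\le1$, $N_z$ is a bounded lower triangular matrix times $K_{\arctan z}$. That triangular matrix stays bounded under conjugation by $D_\lambda$, $\lambda\ge1$. So (F4) with $\beta=9/20$ gives
$$\int_0^1\operatorname{ht}(D_\lambda N_z\Lambda')^{9/20}\,dz\le C\lambda^{1/4}\operatorname{ht}(\Lambda')^{9/20}.$$
For $1/r\le U\le1$, cover $[U,2U]$ by $\lceil1/U\rceil$ intervals $[u_0,u_0+U^2]$ with $u_0\in[U,2U]$. On each of them
$$D_rN_{u_0+U^2z}=D_{rU}N_zD_{1/U}N_{u_0}.$$
By (9) and (10),
$$\int_U^{2U}\Theta_A(u)^{9/20}\frac{du}u\le Cr^{-9/4}(rU)^{1/4}=C\delta U^{1/4}.$$
Sum over dyadic $U$ and bound the geometric mean by the arithmetic mean. This yields
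$$\int_r^{1/\delta}R(s)^{9/20}\frac{ds}s\le C\delta.\tag{12}$$
Finally write $R^{1/2}=R^{9/20}R^{1/20}$. Use (11), (12) and $R\le1$ for the first factor, and (7) for the second. This proves (3) with $c_0=1/800$. ∎

We next compare $S$ with a normal vector under an exponential tilt. For $y\in\mathbb R^d$ put
$$b_j=\langle y,v_j\rangle,\qquad W=e^{\langle y,S\rangle-|y|^2/2},\qquad\Psi(y)=\mathsf EW=\prod_je^{-b_j^2/2}\cosh b_j,$$
$$m=\sum_j\tanh(b_j)v_j,\qquad\beta_j=|b_j|/|v_j|,\qquad B_j=1+\beta_j+|m-y|.$$
For $0\le\tau\le1$ consider the usual Gaussian interpolation
$$S_\tau=m+\sqrt{1-\tau}\,(S-m)+\sqrt\tau Z,\qquad\varphi_\tau(s)=\mathsf E\bigl[We^{is|S_\tau|^2}\bigr].$$

**Proposition 3.** *Let $\delta\le\delta_0$ and $|s|\le\delta^{-1/2}$. Then*
$$|\varphi_0(s)-\varphi_1(s)|\le C\omega(s)\sum_jp_j^2\Bigl\{s^2B_j^2+\beta_j^2\bigl(|s|+\log(1+s^2B_j^2)\bigr)\Bigr\}.\tag{13}$$
*If $y=0$ and $|s|\le1$, then also*
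$$|\partial_\tau\varphi_\tau(s)+2(1-\tau)d\delta s^2\varphi_\tau(s)|\le Cd\delta|s|^3\omega(s).\tag{14}$$

*Proof.* Let $f(z)=e^{is|z|^2}$ and $\theta_j=\tanh b_j$. Let $S_\tau^{j,u}$ be $S_\tau$ with $\varepsilon_j$ replaced by $u\in[-1,1]$, and put $F_j(u)=f(S_\tau^{j,u})$. Gaussian integration by parts and $\sum v_jv_j^\top=I$ give
$$\partial_\tau\varphi_\tau=\frac1{2(1-\tau)}\sum_j\mathsf E\,W\bigl[F_j''(\varepsilon_j)-(\varepsilon_j-\theta_j)F_j'(\varepsilon_j)\bigr].$$
The weight $W$ gives the values $\varepsilon_j=\pm1$ the proportions $(1\pm\theta_j)/2$. Averaging over $\varepsilon_j$ and using the remainder of the trapezoidal rule, we get
$$\partial_\tau\varphi_\tau=\frac1{4(1-\tau)}\sum_j\int_{-1}^1\mathsf E\,W\Bigl[\theta_j^2F_j''(u)+\theta_jF_j'''(u)+\frac{1-u^2}2F_j''''(u)\Bigr]du.\tag{15}$$

Fix $j$ and $u$. Put $e=v_j/|v_j|$ and $\xi=\sum_{l\ne j}(\varepsilon_l-b_l)\langle v_l,e\rangle$. We claim that for complex $|\zeta_1|,|\zeta_2|\le1$,
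$$\bigl|\mathsf E\,W\exp\{\zeta_1\xi+\zeta_2\langle Z,e\rangle\}f(S_\tau^{j,u})\bigr|\le C\omega(s).\tag{16}$$
The sign $\varepsilon_j$ occurs only in $W$ and contributes a factor at most one.

For $\tau\le1/2$, condition on $Z$ and apply (2) at the frequency $(1-\tau)s$. Here $\operatorname{Re}z_l=b_l+\mu_l$ with $\mu_l=\operatorname{Re}\zeta_1\langle v_l,e\rangle$. The exponential factors combine to $\exp(\sum\mu_l^2/2)\le e^{1/2}$, so (3) gives (16).

For $\tau>1/2$, condition on the signs. The Gaussian integral has modulus at most $C(1+4\tau^2s^2)^{-d/4}$, and $\mathsf EWe^{\xi\operatorname{Re}\zeta_1}\le e^{1/2}$. Now (1) gives (16).

By Cauchy's estimates, (16) remains true if the exponential is replaced by a monomial of degree at most four in $\xi$ and $\langle Z,e\rangle$. Moreover, $\langle S_\tau^{j,u},e\rangle$ differs from $\sqrt{1-\tau}\,\xi+\sqrt\tau\langle Z,e\rangle$ by a constant of size at most $CB_j$. Put
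$$E_k=|\mathsf EW\partial_e^kf(S_\tau^{j,u})|/\omega(s),\qquad z=|s|B_j.$$
Differentiating $f$ gives
$$E_1\le Cz,\quad E_2\le C(|s|+z^2),\quad E_3\le C(s^2B_j+z^3),\quad E_4\le C(s^2+z^4).$$
Integrating by parts $k$ times in $\langle Z,e\rangle$ gives also $E_k\le C\tau^{-k/2}$. Hence
$$\int_0^1E_2\,d\tau\le C\{|s|+\log(1+z^2)\},\quad\int_0^1E_3\,d\tau\le C\{s^2B_j+\min(z,z^3)\},\quad\int_0^1E_4\,d\tau\le Cz^2 .$$
As $|\theta_j|\le|v_j|\beta_j$, the $j$th term of (15) is at most
$$C\omega(s)\,p_j^2\int_{-1}^1(\beta_j^2E_2+\beta_jE_3+E_4)\,du.$$
Now (13) follows from $\beta_js^2B_j\le z^2$ and $\beta_j\min(z,z^3)\le C\{z^2+\beta_j^2\log(1+z^2)\}$.

For $y=0$ only the fourth derivatives remain in (15), and
$$\partial_e^4f(z)=\bigl(-12s^2-48is^3\langle z,e\rangle^2+16s^4\langle z,e\rangle^4\bigr)f(z).$$
For $|s|\le1$ the last two terms have expectation $O(|s|^3\omega(s))$. The bound on $E_1$ gives $\mathsf Ef(S_\tau^{j,u})=\varphi_\tau(s)+O(|s|\omega(s))$. Substitution in (15) proves (14). ∎

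### 3.2 Central range

For real $t$ write
$$x=(t-d)/\sqrt d .$$
We decrease $\delta_0$, if necessary, so that $\delta_0\le c_1/2\le1/2$.

**Proposition 4.** *If $\delta\le\delta_0$, then for all $t$,*
$$\Bigl|\bar G_d(t)-\mathrm P(Q\ge t)-\Phi\Bigl(\frac x{\sqrt{2(1-\delta)}}\Bigr)+\Phi\Bigl(\frac x{\sqrt2}\Bigr)\Bigr|\le\frac{C\delta}{\sqrt d}.$$

*Proof.* Take $y=0$, so that $\varphi_0(s)=\mathsf Ee^{isQ}$ and $\varphi_1(s)=(1-2is)^{-d/2}$. Put
$$\psi(s)=e^{isd}\bigl(e^{-d(1-\delta)s^2}-e^{-ds^2}\bigr),\qquad\text{so that}\quad|\psi(s)|\le d\delta s^2e^{-ds^2/2}.$$
The $\chi^2_d$ density and the two normal densities involved are at most $C/\sqrt d$. By Esseen's smoothing inequality it suffices to prove
$$\int_{|s|\le c_0/\delta}|\varphi_0-\varphi_1-\psi|\frac{ds}{|s|}\le\frac{C\delta}{\sqrt d}.\tag{17}$$

For $|s|\le d^{-1/4}$, solving (14) gives
$$\varphi_0=e^{d\delta s^2}\varphi_1+O\bigl(d\delta|s|^3e^{-c_1ds^2/2}\bigr).$$
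In this range $\varphi_1=e^{isd-ds^2}+O(d|s|^3e^{-c_1ds^2})$. Hence $|\varphi_0-\varphi_1-\psi|\le Cd\delta|s|^3e^{-cds^2}$, which contributes at most $C\delta/\sqrt d$ to (17).

For $d^{-1/4}<|s|\le\delta^{-1/2}$, (13) gives $|\varphi_0-\varphi_1|\le Cd\delta s^2\omega(s)$. This contributes at most $C\delta d\,e^{-c\sqrt d}$, and so does $\psi$ on all of $|s|>d^{-1/4}$. For $|s|>\delta^{-1/2}$, bound $\varphi_0$ by (2) and (3), and $\varphi_1$ by (1). ∎

### 3.3 Upper tail

Let $t>d$ and put
$$w=\frac{t-d}d,\qquad\rho=\frac td=1+w\le1+x,\qquad\gamma=\delta x^2=d\delta w^2,\qquad u=\frac t{t-d}.$$
If $x\ge4$, then $(t-d)/u=x^2/\rho\ge x/2\ge2$. The logarithmic derivative of $G_d'$ at $q$ is $-(q-d+2)/(2q)$. It is at most $-1/(2u)$ on $[t,\infty)$ and at least $-1/u$ on $[t,t+u]$. The hazard rate of $G_d$ is increasing, by log-concavity. Therefore
$$\frac1{2u}\le\frac{G_d'(t)}{\bar G_d(t)}\le\frac eu,\qquad\bar G_d(t-u+uz)\le Ce^{-z/2}\bar G_d(t)\quad(z\ge0).\tag{18}$$

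Let $y$ be uniform on the sphere of radius $\sqrt{t-d}$, independent of $S$ and $Z$. Mixtures of exponential tilts were used for quadratic forms also by Fang, Liu and Shao (2023).

**Proposition 5.** *For all $t>d$,*
$$1-\gamma/4\le\mathsf E\Psi(y)\le\min\bigl\{1-c\min(1,\gamma),\ C\gamma^{-1/4}\bigr\}.\tag{19}$$
*For every $\Gamma\ge1$ there are $x_\Gamma$ and $C_\Gamma$, depending only on $\Gamma$, such that $x\ge x_\Gamma$ and $\gamma\le\Gamma$ imply*
$$\Bigl|\frac{\mathrm P(Q\ge t)}{\bar G_d(t)}-\mathsf E\Psi(y)\Bigr|\le C_\Gamma\,\gamma\,x^{-1/8}.\tag{20}$$

*Proof.* Put $\kappa=\sum b_j^4$. The moments of a uniform direction give
$$\mathsf E\beta_j^8\le Cw^4,\qquad\mathsf E\kappa=\frac{3\gamma d}{d+2},\qquad\mathsf E\kappa^2\le C\gamma^2.\tag{21}$$
From $e^{-b^4/12}\le e^{-b^2/2}\cosh b\le e^{-c\min(b^4,b^2)}$ and $b_j^2\le\sqrt\kappa$, we get
$$1-\kappa/12\le\Psi(y)\le e^{-c\min(\kappa,\sqrt\kappa)}.$$
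Apply (F5) to $\sum\langle Z,v_j\rangle^4$, whose mean is $3d\delta$. The direction of $Z$ is independent of $|Z|$, and $\mathrm P(|Z|^2\le2d)\ge1/2$. Hence $\mathrm P(\kappa\le\eta\gamma)\le C\eta^{1/4}$ for all $\eta>0$, and (19) follows.

For (20), take $x_\Gamma\ge4$ so large that $\delta=\gamma/x^2\le\delta_0$. Fix $I=[t,t+\ell]$ and put $\ell_*=\min(1,\ell/\sqrt t)$.

**Step 1: the normal term.** Since $|\sum a_jv_j|^2\le\sum a_j^2$, we have $|m|\le|y|$ and
$$|m-y|^2\le\kappa,\qquad|y|^2-|m|^2\le2\sum b_j(b_j-\tanh b_j)\le\kappa .$$
In particular $\mathsf EB_j^4\le C_\Gamma\rho^2$.

The noncentral $\chi^2_d$ law with noncentrality $\nu$ has the characteristic function
$$\phi_\nu(s)=(1-2is)^{-d/2}e^{i\nu s/(1-2is)},\qquad|\phi_\nu(s)|=(1+4s^2)^{-d/4}e^{-2\nu s^2/(1+4s^2)}.$$
Thus $\int|s|^k|\phi_\nu|\,ds\le C(d+\nu)^{-(k+1)/2}$ for $k=0,1$. By inversion, the density is bounded, and the derivative in $\nu$ of the probability of $I$ is at most $C\min\{\ell/(d+\nu),(d+\nu)^{-1/2}\}$ in modulus. For $|m|^2\le\nu\le|y|^2$ we have $t/(d+\nu)\le1+\kappa$. So, for fixed $y$,
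$$\bigl|\mathrm P(|m+Z|^2\in I)-\mathrm P(|y+Z|^2\in I)\bigr|\le C\kappa(1+\kappa)t^{-1/2}\ell_*.\tag{22}$$

The variable $|y+Z|^2$ has mean $t$ and variance between $2t$ and $4t$. Inversion of $\phi_\nu$ also shows that its standardized density converges uniformly to the normal density as $t\to\infty$, uniformly in $d\ge5$. For $x_\Gamma$ large, its density is therefore at least $c/\sqrt t$ on $[t,t+\sqrt t]$. Hence
$$\mathrm P(|y+Z|^2\in I)\ge c\ell_*.\tag{23}$$

**Step 2: a local bound under the tilt.** Use (F6) with $L=c_0/\delta$. Then $|\hat k_\pm(s)|\le C\min(\ell+\delta,1/|s|)$. The smoothing error is at most $C\delta$. By (1)–(3), so is the contribution of $|s|>\delta^{-1/2}$. For fixed $y$ this gives
$$\bigl|\mathsf E[W;Q\in I]-\Psi(y)\mathrm P(|m+Z|^2\in I)\bigr|\le C\delta+C\int_{|s|\le\delta^{-1/2}}|\varphi_0-\varphi_1|\min\Bigl(\ell+\delta,\frac1{|s|}\Bigr)ds.\tag{24}$$

Average (13) over $y$. For $q\in\{1/2,1\}$ we have $\log(1+z^2)\le C|z|^q$, so
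$$\mathsf E|\varphi_0-\varphi_1|\le C_\Gamma\,\omega(s)\,d\delta\,\bigl\{\rho s^2+w|s|+w(\sqrt\rho\,|s|)^q\bigr\}.$$
By (1), the first term contributes at most $C_\Gamma\delta\rho$ to (24). For the other two terms use
$$\min(\ell+\delta,1/|s|)\le(\ell_*+\delta)(\sqrt t+1/|s|).$$
By (1), they contribute at most
$$C_\Gamma\,\gamma\,(\ell_*+\delta)\Bigl\{\frac{\sqrt\rho}x+\frac{\sqrt\rho}w\Bigl(\frac\rho d\Bigr)^{q/2}\Bigr\}.$$
The first term in braces is at most $Cx^{-1/2}$. If $w\le\sqrt x$, take $q=1$; the second term is then $\rho/x\le2x^{-1/2}$. If $w>\sqrt x$, take $q=1/2$; the second term is then at most $Cw^{-1/4}\le Cx^{-1/8}$.

**Step 3: removing the tilt.** Define $\Omega$ by $\Omega(|z|^2)=\mathsf Ee^{\langle y,z\rangle-|y|^2/2}$ for $z\in\mathbb R^d$. This function increases continuously to infinity, and $|y+Z|^2$ has density $\Omega G_d'$. Combining (21)–(24) with Step 2 and $t\ge x$, we obtain
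$$\Bigl|\mathsf E[\Omega(Q);Q\in I]-\mathsf E\Psi(y)\int_I\Omega\,dG_d\Bigr|\le C_\Gamma\gamma x^{-1/8}\int_I\Omega\,dG_d+C_\Gamma\delta\rho .$$
Integrate over $\ell>0$ with respect to the measure $d(-1/\Omega(t+\ell))$, whose mass is $1/\Omega(t)$. The result is
$$\bigl|\mathrm P(Q\ge t)-\mathsf E\Psi(y)\,\bar G_d(t)\bigr|\le C_\Gamma\gamma x^{-1/8}\bar G_d(t)+C_\Gamma\delta\rho/\Omega(t).$$
By Step 1, $\Omega(t)G_d'(t)\ge c/\sqrt t$. So (18) gives $\Omega(t)\bar G_d(t)\ge cu/\sqrt t=c\sqrt\rho/x$. The last term is therefore at most $C_\Gamma\gamma(\sqrt\rho/x)\bar G_d(t)$, and (20) follows. ∎

### 3.4 Level of the test

**Proposition 6 (main result).** *There are absolute positive constants $C_0,c,C,\delta_0$ such that the following holds under $H_0$, for every $d\ge5$, every $n$, and every symmetric grid and score function with $V$ invertible.*

*(i) For all $t\ge d+C_0$, with $x=(t-d)/\sqrt d$,*
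$$\mathrm P(Q\ge t)\le\bigl[1-c\min\{1,\delta x(1+x)\}\bigr]\,\mathrm P(\chi^2_d\ge t).\tag{25}$$

*(ii) If $\delta\le\delta_0$, then for the same $t$,*
$$\mathrm P(Q\ge t)\ge\bigl[1-C\delta x(1+x)\bigr]\,\mathrm P(\chi^2_d\ge t).$$

*(iii) The Kolmogorov distance has the exact order $\delta$:*
$$c\delta\le\sup_t|\mathrm P(Q\ge t)-\mathrm P(\chi^2_d\ge t)|\le C\delta .$$

*Proof.* We choose absolute constants $\Gamma$, $x_0$ and $C_0$, in this order.

**Case 1: $x\ge x_0$ and $\gamma>\Gamma$.** We use the comparison of moments that underlies the work of Eaton and Pinelis. Let $k=\lceil\gamma/\Gamma\rceil$, and replace each $v_j$ by $k$ copies of $v_j/\sqrt k$. The new form $Q'=|S'|^2$ has the parameter $\delta'=\delta/k$, and $\delta'x^2\in[\Gamma/2,\Gamma]$. Propositions 2–5 apply to it, since they use only $\sum v_jv_j^\top=I$.

The function $h(z)=u^{-4}(|z|^2-t+u)_+^4$ has a convex second derivative along every line. Hence $h(z+\lambda v)+h(z-\lambda v)$ is a convex function of $\lambda^2$. By Jensen's inequality, replacing a sign by a symmetric variable of variance one cannot decrease the expectation of $h$. Therefore
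$$\mathrm P(Q\ge t)\le\mathsf Eh(S)\le\mathsf Eh(S')=\int_0^\infty4z^3\,\mathrm P(Q'\ge t-u+uz)\,dz .$$

For $t'\in[t-u,2t-d]$ we have $x'=(t'-d)/\sqrt d\in[x/2,2x]$ and $\delta'x'^2\in[\Gamma/8,4\Gamma]$. Proposition 5 gives
$$\mathrm P(Q'\ge t')\le(C\Gamma^{-1/4}+C_\Gamma x^{-1/8})\bar G_d(t').$$
Larger $t'$ correspond to $z\ge x/2$, and there we use (F1). With (18) this yields
$$\mathrm P(Q\ge t)\le\bigl(C\Gamma^{-1/4}+C_\Gamma x^{-1/8}+Ce^{-x/8}\bigr)\bar G_d(t).$$
Choose $\Gamma\ge1$ and then $x_0$ so that the factor is at most $1/2$. This proves (i), while (ii) is trivial in this case.

**Case 2: $x\ge x_0$ and $\gamma\le\Gamma$.** After increasing $x_0$, (19) and (20) give
$$c\min(1,\gamma)\le1-\mathrm P(Q\ge t)/\bar G_d(t)\le\gamma .$$
This proves (i) and (ii).

**Case 3: $x<x_0$.** Here $\bar G_d(t)\ge c$, uniformly in $d$. If $\delta\le\delta_0$, the difference of the two values of $\Phi$ in Proposition 4 lies between $c\delta x$ and $C\delta x$. It exceeds twice the error $C\delta/\sqrt d$ once $t-d=x\sqrt d\ge C_0$, with $C_0$ large. This proves (i) and (ii).

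Let $\delta>\delta_0$. Then $Q-d=\varepsilon^\top A\varepsilon$, where $A$ is the projection matrix $(\langle v_i,v_j\rangle)$ with its diagonal deleted. We have $\|A\|_{op}\le1$ and $\sigma^2=\operatorname{var}Q=2d(1-\delta)$. If $\sigma^2\le(t-d)^2\bar G_d(t)/2$, Chebyshev's inequality proves (i). Otherwise $(t-d)/\sigma\le C$. Then (F2) and the Berry–Esseen theorem for $\chi^2_d$ give
$$\bar G_d(t)-\mathrm P(Q\ge t)\ge\Phi\Bigl(\frac{t-d}\sigma\Bigr)-\Phi\Bigl(\sqrt{1-\delta}\,\frac{t-d}\sigma\Bigr)-\frac C\sigma\ge\frac{c(t-d)-C}\sigma .$$
For $C_0$ large, the right side is at least $c'x$. This proves (i).

The upper bound in (iii) follows from Proposition 4 and is trivial for $\delta>\delta_0$. The lower bound is (25) at $x=C_0$. ∎

**Remark 1.** Put $\alpha_d=\bar G_d(d+C_0)$. The test that rejects when $Q$ exceeds the $1-\alpha$ quantile of $\chi^2_d$ has size below $\alpha$ for every $n$, provided $\alpha\le\alpha_d$. We have $\alpha_d\to1/2$, and hence $\inf_{d\ge5}\alpha_d>0$. So one range of small levels is valid in all dimensions $d\ge5$, and every level below $1/2$ is valid in all large dimensions.

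The threshold $d+C_0$ is optimal up to the value of $C_0$, since $Q\equiv d$ when $n=d$. We have not computed $C_0$. The result therefore does not certify a particular pair such as $d=6$, $\alpha=0.05$.

**Remark 2.** Hlubinka and Hudecová (2025) use $Q_0=d|T|^2/\int_0^1J^2$ with the sign and Wilcoxon scores. Under their assumptions $dV/\int_0^1J^2\to I$ and $\delta$ has the order $1/n$, so (iii) contains their limit theorem for $d\ge5$.

In general $Q_0\le\lambda_nQ$, where $\lambda_n$ is the largest eigenvalue of $dV/\int_0^1J^2$. Consider a product grid with radii $i/(n_R+1)$, $1\le i\le n_R$, whose directions have second moment matrix $I/d$. Then $\lambda_n=1$ for the sign score and $\lambda_n=(2n_R+1)/(2n_R+2)$ for the Wilcoxon score. For such grids (25) holds for $Q_0$ itself.

**Remark 3.** The proof applies to any vectors with $\sum v_jv_j^\top=I$. Conditioning on the pairs $\{\pm X_i\}$ therefore gives the bound $\bar G_d(t)$, for $d\ge5$ and $t\ge d+C_0$, also for the tail of
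$$\Bigl(\sum X_i\Bigr)^\top\Bigl(\sum X_iX_i^\top\Bigr)^{-1}\sum X_i .$$
This is the form of Hotelling's statistic studied by Eaton and Efron (1970) and Pinelis (1994).

### 3.5 Dimensions one to four

Sums of at most four squares are irregularly distributed among the integers. This classical fact makes both (i) and (iii) false for $d\le4$, even for convergent grids.

**Proposition 7.** *Let $d\le4$ and $J(r)=r$. For every nonempty open interval $I\subset(0,\infty)$ there is a sequence of sample sizes $n\to\infty$ and symmetric grids converging weakly to $U_d$ such that*
$$n\sup_{t\in I}\{\mathrm P(Q\ge t)-\bar G_d(t)\}\to+\infty .$$

*Proof.* Take a finite multiset $\mathcal A\subset\mathbb Z^d\setminus\{0\}$ that contains the coordinate vectors and is invariant under signed permutations of the coordinates. It can be chosen so that a rescaled copy approximates $U_d$ as closely as desired. Allow repeated grid points for the moment, and use $k$ copies of $\mathcal A$.

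Then $|S|^2=|Y_k|^2/N$, where $Y_k\in\mathbb Z^d$ is a sum of $k$ independent, identically distributed symmetric vectors and $\operatorname{var}Y_k=NI$. The numbers $N$, $n$ and $1/\delta$ are proportional to $k$.

Let $L=\prod p^2$, over a finite set of primes $p\equiv1\pmod4$. As $L$ is odd, $|\cos(2\pi l/L)|<1$ for $l\not\equiv0\pmod L$. Characteristic functions then show that $(Y_k/\sqrt N,\ Y_k\bmod L)$ converges in law to $(Z,Y)$, where $Y$ is uniform on $(\mathbb Z/L)^d$ and independent of $Z$.

Put $\pi_L=\mathrm P(|Y|^2\equiv0\bmod L)$. Since $-1$ is a square modulo $L$, the residue $|Y|^2$ has a symmetric law. With braces denoting the fractional part,
$$\mathsf E\bigl[\tfrac12-\{|Y|^2/L\}\bigr]=\pi_L/2 .$$
For $d=1,2,3,4$, the congruence $|z|^2\equiv0\pmod p$ has respectively $n_p=1$, $2p-1$, $p^2$ and $p^3+p^2-p$ solutions. Each nonzero solution lifts to $p^{d-1}$ solutions modulo $p^2$, and zero lifts to $p^d$ solutions. Hence
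$$L\pi_L=\prod_p\bigl((n_p-1)p^{1-d}+p^{2-d}\bigr)\ge\prod_p\Bigl(1+\frac1{2p}\Bigr).$$
By Dirichlet's theorem this can be made arbitrarily large.

Take a smooth nonzero $f\ge0$ with compact support in $I$. Put $F(q)=\int_0^qf$, $h=L/N$ and $\Delta(t)=\mathrm P(|S|^2\ge t)-\bar G_d(t)$. The midpoint rule gives, uniformly in $q$,
$$\sum_{j:\,jh\le q}f(jh)=F(q)/h+\bigl(\tfrac12-\{q/h\}\bigr)f(q)+O(h).$$
Take expectations at $q=|S|^2$ and $q=|Z|^2$, and subtract. For $|Z|^2$ the oscillating term tends to zero by the Riemann–Lebesgue lemma. As $k\to\infty$, we get
$$L\sum_jf(jh)\Delta(jh)=N\bigl(\mathsf EF(|S|^2)-\mathsf EF(|Z|^2)\bigr)+\tfrac12L\pi_L\,\mathsf Ef(|Z|^2)+o(1).$$
A sign and a standard normal variable have the same first three moments. By Lindeberg's replacement argument, the first term on the right is therefore bounded in $k$, and it does not involve $L$. Also $L\sum_jf(jh)\sim N\int f$. Choosing $L$ and then $k$, we can make $n\sup_I\Delta$ as large as we wish.

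Finally, perturb the grid symmetrically so that its points are distinct. For each vector of signs, $|S|^2$ is continuous in the grid. The lower bound thus persists after a small decrease of $t$. Repeating the construction with finer approximations of $U_d$ completes the proof. ∎

## References

Bentkus, V. and Götze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. *Probab. Theory Related Fields* 109, 367–416.

Buterus, P., Götze, F., Hille, T. and Margulis, G. (2022). Distribution of values of quadratic forms at integral points. *Invent. Math.* 227, 857–961.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45, 223–256.

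Eaton, M. L. and Efron, B. (1970). Hotelling's $T^2$ test under symmetry conditions. *J. Amer. Statist. Assoc.* 65, 702–711.

Fang, X., Liu, S.-H. and Shao, Q.-M. (2023). Cramér-type moderate deviation for quadratic forms with a fast rate. *Bernoulli* 29.

Götze, F. and Tikhomirov, A. (2002). Asymptotic distribution of quadratic forms and applications. *J. Theoret. Probab.* 15, 423–475.

Götze, F. and Zaitsev, A. Yu. (2014). Explicit rates of approximation in the CLT for quadratic forms. *Ann. Probab.* 42, 354–397.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49, 1139–1165.

Hlubinka, D. and Hudecová, Š. (2025). One-sample location tests based on center-outward signs and ranks. arXiv:2505.15794.

Huang, Z. and Sen, B. (2023). Multivariate symmetry: distribution-free testing via optimal transport. arXiv:2305.01839.

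Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* 22, 357–368.

Schmidt, W. M. (1968). Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height. *Duke Math. J.* 35, 327–339.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12, 183–216.

Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* 118, 427–438.
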